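# On the Greedy Algorithm for the Edge Metric Dimension of Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the entropy greedy algorithm for the edge metric dimension problem performs on a typical graph. For almost all graphs on $n$ vertices, we show that both its output and the optimum have size $3\log_{4/3}n+O((\log\log n)^2)$, so its approximation ratio is $1+o(1)$. We also determine the typical edge metric dimension of $G(n,p)$ up to an additive $O(\log\log n)$ for every fixed $0<p<1$. The asymptotic formula previously stated for it is false for every fixed $p\le 2/3$.

**Keywords:** Edge metric dimension · Greedy algorithm · Entropy · Random graphs · Average-case analysis

## 1 Introduction

The metric dimension goes back to Slater [13] and to Harary and Melter [7]. It is the least number of vertices whose distances identify all vertices of a graph. Kelenc et al. [11] introduced the version in which edges are to be identified, and proved it NP-hard.

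Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges. For an edge $e=uw$, put $d(e,v)=\min\{d(u,v),d(w,v)\}$. The vertex $v$ *distinguishes* $e$ and $e'$ if $d(e,v)\ne d(e',v)$. An *edge metric generator* is a vertex set that contains a distinguishing vertex for each pair of edges. Its least possible size is the *edge metric dimension* $\dim_e(G)$.

Berman et al. [1] designed a greedy algorithm for test sets that is guided by an entropy, and Hauptmann et al. [8] applied it to the metric dimension. Huang et al. [9] carried it over to edges and stated the ratio $1+\ln n+\ln\log_2n$. Their entropy starts at $\log_2(m!)$, so their argument gives this ratio with $m$ in place of $n$. All these guarantees concern the worst case.

Bollobás et al. [2] studied the metric dimension of the random graph $G(n,p)$. Ódor and Thiran [12] analysed a greedy strategy for finding a hidden vertex of $G(n,p)$ by adaptive queries. For edges, put
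$$q_1=1-2p(1-p)^2,\qquad q_2=1-2p(1-p)^2(2-p).$$
Zubrilina [14] stated the formula
$$\dim_e(G(n,p))=(1+o(1))\frac{4\ln n}{\ln(1/q_2)},\tag{1}$$
which is quoted in [9].

In this paper, we ask how far from optimal the algorithm of [9] is on almost all graphs, that is, on $G(n,1/2)$. We first have to correct the optimum. Formula (1) is the threshold for pairs of disjoint edges, but pairs of adjacent edges can be harder to distinguish. The same two kinds of pairs occur for union-free families [6]. For fixed $1/6\le p<1$ we prove that, with probability tending to one,
$$\dim_e(G(n,p))=\max\left\{\frac{3\ln n}{\ln(1/q_1)},\frac{4\ln n}{\ln(1/q_2)}\right\}+O(\log\log n),\tag{2}$$
and we give a variational formula for every fixed $0<p<1$. At $p=1/2$ the value is about $10.43\ln n$, whereas (1) gives about $8.51\ln n$.

Our main result is that for $p=1/2$, with probability tending to one, the greedy algorithm exceeds the optimum by only $O((\log\log n)^2)$ vertices. We do not analyse the algorithm for other $p$. A set of nearly optimal size fixed in advance is likely to be a generator, but the greedy set depends on the whole graph. If all its vertices were adjacent to one vertex $u$, for example, almost all edges at $u$ would remain undistinguished. We exclude this by showing that each early choice wins by a wide margin.

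Section 2 recalls the algorithm. Section 3 determines the optimum, and Sect. 4 analyses the algorithm.

## 2 Approximation Algorithm

Throughout, $n$ is large, $L=\log_2n$, and a.a.s. means with probability $1-o(1)$. For fixed $0<p<1$, the graph $G(n,p)$ a.a.s. has diameter two. We may therefore replace $d(e,v)$ by $\min\{d(e,v),2\}$, and we do so in every graph below, connected or not. We use the standard Chernoff, Hoeffding, Azuma and bounded differences inequalities.

**Definition 2.1** ([9]). For $\Gamma\subseteq V$, write $e\equiv_\Gamma e'$ if no vertex of $\Gamma$ distinguishes $e$ and $e'$. The *entropy* of $\Gamma$ is $H(\Gamma)=\sum_C\log_2|C|!$, where $C$ runs over the classes of $\equiv_\Gamma$. The *gain* of $v$ is $\Delta_vH(\Gamma)=H(\Gamma)-H(\Gamma\cup\{v\})$.

Given $\Gamma$, let $Z_u$ be the set of vertices of $\Gamma\setminus\{u\}$ not adjacent to $u$. Then
$$uv\equiv_\Gamma u'v'\iff Z_u\cap Z_v=Z_{u'}\cap Z_{v'}\ \text{ and }\ \{u,v\}\cap\Gamma=\{u',v'\}\cap\Gamma.\tag{3}$$
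The contribution of a class of size $k$ to the entropy satisfies
$$k-1\le\log_2k!\le\min\left\{\tbinom k2,\ (k-1)\log_2k\right\}.\tag{4}$$

**Lemma 2.2.** *For $X\subseteq V$, let $H^X$ be the entropy computed from the edges that avoid $X$. Then $|\Delta_vH(\Gamma)-\Delta_vH^X(\Gamma)|\le2|X|nL$.*

*Proof.* At most $|X|n$ edges are left out. Leaving out one edge lowers an entropy by an amount between $0$ and $2L$. □

**Lemma 2.3.** *Suppose that every two edges are distinguished by at least $\alpha n$ vertices.*

(a) *If $\equiv_\Gamma$ has $N$ classes of size two, some vertex has gain at least $\alpha N$.*

(b) *If all classes have size at most $K$, where $K\ge2$, some vertex has gain at least $\alpha H(\Gamma)/(2\log_2K)$.*

*Proof.* Part (a) follows by averaging over the vertices. For (b), suppose that $v$ splits a class of size $k$ into parts of sizes $a\ge b\ge c\ge0$. The gain from this class is $\log_2\left[\binom{a+b}{b}\binom kc\right]\ge b+c$, and $v$ distinguishes at most $k(b+c)$ pairs in it. Hence the average gain from the class is at least $\alpha(k-1)/2$. Now use (4). □

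The algorithm of [9] is the following. Our results hold however ties are broken.

**Algorithm 1**

Input: a graph $G=(V,E)$.
Output: an edge metric generator $\Gamma_g$.

1. $\Gamma\leftarrow\emptyset$.
2. **while** some vertex has positive gain **do** add to $\Gamma$ a vertex of largest gain.
3. **return** $\Gamma_g\leftarrow\Gamma$.

## 3 The Optimum

Fix $0<p<1$. Let $F_1$ consist of two adjacent edges and $F_2$ of two disjoint edges. A vertex outside a copy of $F_i$ has an adjacency *pattern* in $\{0,1\}^{V(F_i)}$. The pattern is *blind* if that vertex does not distinguish the two edges. Let $\pi$ be the product Bernoulli$(p)$ distribution. Under $\pi$, the blind patterns have total probability $q_i$.

**Definition 3.1.** For a distribution $\mu$ on patterns and $I\subseteq V(F_i)$, let $\mu_I$ be its marginal on $I$, and put $D_I(\mu)=\sum_a\mu_I(a)\ln(\mu_I(a)/\pi_I(a))$. Define
$$\gamma_i=\min_\mu\ \max_{\emptyset\ne I\subseteq V(F_i)}\frac{D_I(\mu)}{|I|},\qquad \gamma=\min\{\gamma_1,\gamma_2\},$$
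where $\mu$ ranges over the distributions supported on blind patterns.

**Lemma 3.2.** *We have $\gamma_2=\frac14\ln(1/q_2)$. We have $\gamma_1\ge\frac13\ln(1/q_1)$, with equality if $p\ge1/6$. Moreover, $\gamma_1<\gamma_2$ if $p\le2/3$.*

*Proof.* By Jensen's inequality, every admissible $\mu$ has $D_{V(F_i)}(\mu)\ge\ln(1/q_i)$. This gives the lower bounds. From now on let $\mu$ be $\pi$ conditioned on blindness, for which equality holds.

The quantity $D_I$ is an additive function of $I$ minus the Shannon entropy of $\mu_I$. It is therefore supermodular. Also, by Shearer's inequality [3], $\sum_jD_{I_j}\le kD_{V(F_i)}$ whenever the sets $I_j$ cover each vertex exactly $k$ times. For $F_2$, the distribution $\mu$ is invariant under a transitive group of order four. Taking the four images of $I$ gives $4D_I\le|I|\ln(1/q_2)$, which determines $\gamma_2$.

Let $F_1$ have edges $uv$ and $uw$. Put $s=1-p$, $r=2ps\le1/2$ and $\lambda=\ln(1/q_1)$. Since $q_1=1-sr$, we have $\lambda\le sr/q_1$. Direct computation gives
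$$D_u=\lambda-\frac{s(1-r)}{q_1}\ln\frac1{1-r}\le(1-\ln2)\lambda<\frac\lambda3,$$
$$D_{vw}=\lambda-\frac{pr}{q_1}\ln\frac1p\le\Big(1-\frac ps\ln\frac1p\Big)\lambda.$$
In the first line we used that $\frac{1-r}{r}\ln\frac1{1-r}$ decreases in $r$. Supermodularity and symmetry give $2D_v\le D_{vw}$ and $2D_{uv}\le\lambda+D_u$. Hence
$$\gamma_1\le\lambda\max\left\{\frac13,\ \frac12\Big(1-\frac ps\ln\frac1p\Big)\right\}.$$
The function $\frac ps\ln\frac1p$ increases in $p$ and exceeds $1/3$ at $p=1/6$. So $\gamma_1=\lambda/3$ for $p\ge1/6$.

If $p\le2/3$, then $\ln(1/p)\ge s$ shows that the maximum is at most $\max\{1/3,s/2\}\le(1+s)/4$. On the other hand, $q_2=1-(1+s)sr<q_1^{1+s}$, so $\gamma_2>(1+s)\lambda/4$. □

**Theorem 3.3.** *For fixed $0<p<1$, a.a.s.*
$$\dim_e(G(n,p))=\frac{\ln n}{\gamma}+O(\log\log n).$$
*In particular, (2) holds a.a.s. for $p\ge1/6$, and (1) is false for $p\le2/3$.*

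*Proof.* Given a set of $t$ vertices, the *type* of a tuple of at most four other vertices is the empirical distribution of the $t$ patterns. There are at most $(t+1)^{16}$ types. A tuple indexed by $I$ has a given type $\nu_I$ with probability between $(t+1)^{-16}e^{-tD_I(\nu)}$ and $e^{-tD_I(\nu)}$ [4, Sect. 11.1].

*Upper bound.* Let $t=\lceil(\ln n+20\ln\ln n)/\gamma\rceil$, and fix a set $\Gamma$ of size $t+1$. By (3), two distinct equivalent edges together contain at most one vertex of $\Gamma$, so they avoid some $t$-subset of $\Gamma$. On this subset, the type $\nu$ of their endpoints is supported on blind patterns. Hence some nonempty subtuple $I$ has $D_I(\nu)\ge\gamma|I|$. The expected number of choices of a $t$-subset and such a subtuple is at most
$$(t+1)^{17}\sum_{j=1}^4(ne^{-t\gamma})^j=o(1).$$
So $\Gamma$ is a.a.s. a generator.

*Lower bound.* Let $t=\lfloor(\ln n-20\ln\ln n)/\gamma\rfloor$, and fix $\Gamma$ of size $t$. Choose $F\in\{F_1,F_2\}$ and $\mu$ attaining $\gamma$. Round $\mu$ to a type $\nu$ with the same support, so that $D_I(\nu)=D_I(\mu)+O(1/t)$ for all $I$. Let $P_I$ be the probability of the type $\nu_I$, with $P_\emptyset=1$.

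Outside $\Gamma$, take $J=\lceil L^3\rceil$ disjoint groups of vertices. Each group has one part of size $N=\lfloor n/(5J)\rfloor$ for every vertex of $F$. Since $Ne^{-t\gamma}=\Omega(L^{17})$, we have $N^{|I|}P_I\ge1$ for all $I$.

In one group, let $Y$ count the transversals that have type $\nu$ and contain both edges of $F$. Then $\mathbb EY=p^2N^{|V(F)|}P_{V(F)}$. Two transversals that agree exactly on $I$ both have type $\nu$ with probability $P_{V(F)}^2/P_I$, by symmetry under permutations of $\Gamma$. Thus
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le p^{-4}\sum_I\frac1{N^{|I|}P_I}\le16p^{-4},$$
and $\Pr(Y>0)\ge p^4/16$. The groups are independent, so $\Gamma$ is a generator with probability $e^{-\Omega(L^3)}$. There are only $e^{O(L^2)}$ choices of $\Gamma$, so a.a.s. $\dim_e>t$.

The last assertion follows from Lemma 3.2. □

## 4 Theoretical Analysis

Now let $G=G(n,1/2)$. Put
$$t_1=\lceil2\log_{4/3}n\rceil,\quad \delta=nL^3,\quad R=\lceil L^{30}\rceil,\quad z=\lfloor L-100\log_2L\rfloor.$$
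Let $B_t$ have the binomial distribution with parameters $t$ and $1/2$. Let $T$ be the largest integer with $n\Pr(B_T\le z)\ge4R$. Then
$$3L\le T<t_1.$$
Indeed, $n\Pr(B_{\lceil3L\rceil}=z)=(27/16)^{L+o(L)}$, while $n\Pr(B_t\le z)\le n2^z\,\mathbb E2^{-B_t}\le n^2(3/4)^t$.

We begin with the first $T$ steps.

**Definition 4.1.** A graph on $n-1$ vertices is *typical* if every set $\Gamma$ of at most $T$ vertices has the following properties.

(i) At least $R$ vertices $u\notin\Gamma$ have $|Z_u|\le z$.

(ii) Let $u\notin\Gamma$ and $D\subseteq Z_u$. The number of neighbours $v\notin\Gamma$ of $u$ with $Z_u\cap Z_v=D$ lies between $n2^{-|Z_u|}/4$ and $n2^{-|Z_u|}$ if $|Z_u|\le z$. It is at most $n2^{-z}$ otherwise.

In $G-x$, the count in (i) is binomial with mean at least $3R$. Given $Z_u$, the count in (ii) is binomial with mean $(1/2-o(1))n2^{-|Z_u|}$. As $n2^{-z}\ge L^{100}$, each condition fails with probability $e^{-\Omega(L^{30})}$. There are $e^{O(L^2)}$ conditions, so a.a.s. $G-x$ is typical for every $x$.

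The next lemma says that the gain of a new random vertex is much more likely to exceed a given value clearly than to be close to it. We use random chains of sets, in the spirit of Erdős's treatment of the Littlewood–Offord problem [5].

**Lemma 4.2.** *Fix a typical graph and a set $\Gamma$ with $|\Gamma|\le T$. For a vertex set $S$, put*
$$g(S)=\sum_C\log_2\binom{|C|}{e_C(S)},$$
*where $e_C(S)$ counts the edges of the class $C$ with both ends in $S$. If $S$ is uniformly random, then for every real $\theta$,*
$$\Pr(|g(S)-\theta|\le2\delta)\le L^{-3}\Pr(g(S)>\theta+2\delta)+n^{-2}.$$

*Proof.* Let $W$ consist of $R$ vertices outside $\Gamma$ with the smallest values of $|Z_u|$. Put $h=\min_{u\in W}n2^{-|Z_u|}\ge L^{100}$. Remove from the classes all edges that meet $\Gamma$ or lie inside $W$, and let $g'$ be the resulting function. Then $|g-g'|=O(nL^2)=o(\delta)$.

For a reduced class $C$, let $N_C$ be its size and $w_C$ the number of its edges that meet $W$. Only classes with $w_C>0$ will matter. By (3) and (ii), such a class has $w_C\ge h/4-R\ge h/5$. Also, every vertex outside $W$ lies in at most $h$ of its edges.

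*Step 1: exposing $S$ outside $W$.* Put $S_0=S\setminus W$ and $a_C=e_C(S_0\cup W)$. With probability $1-e^{-\Omega(L^2)}$, the following hold for all $u\in W$ and all $C$ with $w_C>0$:

(A) $u$ has at least $n/10$ neighbours in $S_0\setminus\Gamma$;

(B) $a_C\le(1/2+L^{-10})N_C$;

(C) if $N_C>2L^2w_C$, then $a_C\le3N_C/8$.

Property (A) follows from (ii) and Chernoff's bound.

For (B), write $N=N_C$. The vertices of $W$ and the vertices of degree at least $N^{2/3}$ in $C$ number at most $3N^{1/3}$, so they span at most $5N^{2/3}$ edges. Assign each other edge to an endpoint outside this set. The edge counts towards $a_C$ only if that endpoint lies in $S_0$. By Hoeffding's inequality, $a_C\le5N^{2/3}+N/2+LN^{5/6}$ except with probability $e^{-2L^2}$. This gives (B), since $N\ge L^{100}/5$.

For (C), the $r=N_C-w_C\ge L^2h/5$ edges that avoid $W$ form a graph of maximum degree at most $h$. On average $r/4$ of them lie inside $S_0$. By the bounded differences inequality, at most $r/3$ do, except with probability $e^{-r/(144h)}$. Then $a_C\le w_C+r/3\le3N_C/8$.

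*Step 2: positive drift.* Fix $S_0$ satisfying (A)–(C), and let $Y\subseteq W$ with $|Y|\le2R/3$. Put $b_C=a_C-e_C(S_0\cup Y)\le w_C$. We drop the subscripts and use $\ln(y/x)\ge(y-x)/y$ to get
$$\ln\binom Na-\ln\binom N{a-b}=\sum_{i=0}^{b-1}\ln\frac{N-a+i+1}{a-i}\ge\sum_{i=0}^{b-1}\frac{N-2a+2i+1}{N-a+i+1}.$$
By (B), the last denominators lie in $[N/3,N]$, and the sum is at least $b^2/N-6L^{-10}b$. If $N>2L^2w$, then by (C) it is at least $b/4$. In either case it is at least $b^2/(2L^2w)-6L^{-10}b$.

By (A), $Rn/30\le\sum_Cb_C\le\sum_Cw_C\le Rn$. The Cauchy–Schwarz inequality now gives
$$g'(S_0\cup W)-g'(S_0\cup Y)\ge\frac{Rn}{1800L^2}-\frac{6Rn}{L^{10}}\ge\frac{Rn}{L^3}.$$
No remaining edge lies inside $W$, so the vertices of $W$ contribute additively to each $e_C$. Also, $\log_2\binom Na$ is concave in $a$. The left side is therefore at most
$$\sum_{u\in W\setminus Y}\big(g'(S_0\cup Y\cup\{u\})-g'(S_0\cup Y)\big).$$
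So adding a random vertex of $W\setminus Y$ raises $g'$ by at least $n/L^3$ on average. It always changes $g'$ by at most $2nL$.

*Step 3: a random chain.* Order $W$ randomly as $u_1,\dots,u_R$, and put $S_j=S_0\cup\{u_1,\dots,u_j\}$. By Step 2 and Azuma's inequality, for $j+k\le2R/3$ we have $g'(S_{j+k})-g'(S_j)\ge kn/(2L^3)$ except with probability $e^{-\Omega(k/L^8)}$. Hence, with probability $1-e^{-\Omega(L^2)}$,
$$g(S_{j+k})>g(S_j)+4\delta\quad\text{whenever }k\ge L^{10}\text{ and }j+k\le2R/3.\tag{5}$$

We may take $S=S_j$, where $j$ is an independent copy of $B_R$. Fix a chain satisfying (5). Call $j$ *central* if $|j-R/2|\le L\sqrt R$; this fails with probability $e^{-\Omega(L^2)}$. Let $j_0$ be the least central index with $|g(S_{j_0})-\theta|\le2\delta$, if there is one. By (5), all such central indices lie in $[j_0,j_0+L^{10})$, and every $j\in[j_0+L^{10},j_0+L^{14}]$ has $g(S_j)>\theta+2\delta$.

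On $[j_0,j_0+L^{14}]$, consecutive binomial probabilities have ratio $1+O(L^{-14})$, so all of them agree up to a constant factor. The first interval thus has $O(L^{-4})$ times the probability of the second. Average over the chains. The exceptional events have total probability below $n^{-2}$. □

Call a sequence $v_1,\dots,v_t$ *$\beta$-forced* if, for each $i$, the gain of $v_i$ at $\{v_1,\dots,v_{i-1}\}$ exceeds that of every other vertex by more than $\beta>0$. Every run of Algorithm 1 must begin with such a sequence, so there is at most one of each length.

**Lemma 4.3.** *A.a.s. $G$ has a $\delta$-forced sequence of length $T$.*

*Proof.* Fix $0\le t<T$. For a vertex $x$, let $\mathcal A_x$ be the event that $G-x$ is typical and has a $(\delta/2)$-forced sequence of length $t$. On this event, let $\Gamma$ be the set of its terms. Let $\theta_x$ be the largest gain at $\Gamma$ in $G-x$, and let $g_x$ be the function of Lemma 4.2. These objects depend only on $G-x$.

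The set $S_x$ of non-neighbours of $x$ is uniformly random and independent of $G-x$. Moreover, $g_x(S_x)=\Delta_xH^{\{x\}}(\Gamma)$, and $H^{\{x\}}$ agrees with the entropy of $G-x$ on sets avoiding $x$.

Suppose that $\mathcal A_x$ holds and $g_x(S_x)>\theta_x+2\delta$. By Lemma 2.2, any run on $G$ follows the forced sequence of $G-x$ until it selects $x$, and it selects $x$ by step $t+1$. For a given $G$, this can happen for at most $t+1$ vertices $x$. Lemma 4.2 therefore gives
$$\sum_x\Pr\big(\mathcal A_x,\ |g_x(S_x)-\theta_x|\le2\delta\big)\le\frac{t+1}{L^3}+\frac1n.\tag{6}$$

Now suppose that all graphs $G-x$ are typical, and that $G$ has a $\delta$-forced sequence of length $t$ but none of length $t+1$. Let $x$ be a vertex outside the sequence with the largest gain in step $t+1$. By Lemma 2.2, the same sequence is $(\delta/2)$-forced in $G-x$, and $|g_x(S_x)-\theta_x|\le2\delta$. So this situation has probability at most the right side of (6). The sum over $t<T$ is $O(1/L)$. □

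**Lemma 4.4.** *A.a.s., after $T$ steps of Algorithm 1, every $u\in V$ satisfies $n2^{-|Z_u|}\le L^{132}$.*

*Proof.* Fix $u$. Suppose that $G$ has a $\delta$-forced sequence of length $T$, with vertex set $\Gamma$. Let $Q(G)$ be the set of graphs that agree with $G$ except possibly on the pairs $ux$ with $x\in\Gamma\setminus\{u\}$. All these graphs have the same function $H^{\Gamma\cup\{u\}}$. By Lemma 2.2 their gains differ by $O(nL^2)=o(\delta)$, so Algorithm 1 makes the same first $T$ choices in all of them.

It follows that two sets $Q(G)$ and $Q(G')$ are equal or disjoint. Within each of them, $|Z_u|$ is distributed as $B_T$ or $B_{T-1}$. Thus, for an integer $j\ge0$, the probability that the forced sequence exists and $|Z_u|\le z-j$ is at most
$$\Pr(B_{T-1}\le z-j)\le2^{-j}\Pr(B_{T-1}\le z)\le2^{2-j}\Pr(B_{T+1}\le z)<2^{4-j}R/n.$$
The first inequality uses $\Pr(B_{T-1}=i-1)/\Pr(B_{T-1}=i)=i/(T-i)\le1/2$ for $1\le i\le z$. The last uses the maximality of $T$. Take $j=\lceil31\log_2L\rceil$, sum over $u$, and apply Lemma 4.3. □

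For the remaining steps we use properties that hold for all sets $\Gamma$ at once.

**Lemma 4.5.** *A.a.s., every $\Gamma$ with $|\Gamma|\le8L$ and $L^3\le H(\Gamma)<n/12$ satisfies*
$$n^22^{-|Z_u|}\le200H(\Gamma),\qquad n2^{-|Z_v\triangle Z_w|}\le200H(\Gamma)$$
*for all $u\in V$ and all distinct $v,w\notin\Gamma$.*

*Proof.* It suffices to bound the failure probability by $e^{-\Omega(L^3)}$ for fixed $\Gamma,u,v,w$. In each inequality, condition on the sets appearing on the left. We may assume that the left side exceeds $L^3$. By (4), $H(\Gamma)\ge\sum_C(|C|-1)$.

Except with probability $e^{-\Omega(n)}$, the vertex $u$ has at least $2n/5$ neighbours $y\notin\Gamma$. Their traces $Z_y\cap Z_u$ are independent uniform subsets of $Z_u$, and equal traces give equivalent edges at $u$. If the first $\lceil n/6\rceil$ neighbours have fewer than $n/12$ distinct traces, then $H(\Gamma)\ge n/12$. Otherwise, the number of later neighbours that repeat one of these traces is binomial with mean at least $n^22^{-|Z_u|}/72$, and it is at most $H(\Gamma)$. Chernoff's bound gives the first inequality.

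Each vertex $y\notin\Gamma$ adjacent to $v$, to $w$ and to all of $Z_v\triangle Z_w$ has $yv\equiv_\Gamma yw$. The number of such vertices is binomial with mean at least $n2^{-|Z_v\triangle Z_w|}/5$, and it is at most $H(\Gamma)$. This gives the second inequality. □

**Definition 4.6.** A set $\Gamma$ is *$\eta$-spread* if
$$n^2(3/4)^{|\Gamma|}\le\eta,\qquad n2^{-|Z_u|}\le\eta,\qquad2^{-|Z_v\triangle Z_w|}\le\eta$$
for all $u\in V$ and all distinct $v,w\notin\Gamma$.

**Lemma 4.7.** *A.a.s. the following hold whenever $\eta\in[1/n,n]$ is an integer power of two and $\Gamma$ is an $\eta$-spread set with $t_1\le|\Gamma|\le8L$.*

(a) *Every class has at most $L^{20}\max\{1,\eta\}$ edges.*

(b) *There are at most $L^{20}n\eta$ pairs of equivalent edges.*

(c) *If $\eta\le1$, there are at most $L^{20}\max\{1,n\eta^{3/2}\}$ triples of equivalent edges.*

*Proof.* We first reduce the counts to expectations, using the deletion method of Rödl and Ruciński (see [10]).

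Fix $\Gamma$, put $t=|\Gamma|$, and let $\mathcal P$ be a nonempty family of $k$-tuples of subsets of $\Gamma$, with $k\le6$. Declare some coordinates *fixed* and give them values. Fill the other, *free*, coordinates with independent uniform subsets of $\Gamma$. If there are $j$ free coordinates, the *weight* of this choice is $n^j$ times the probability of obtaining a member of $\mathcal P$. Let $M\ge1$ be the largest weight.

We claim that, with probability $1-e^{-\Omega(L^3)}$, at most $L^{19}M$ tuples of distinct vertices satisfy $(Z_{v_1},\dots,Z_{v_k})\in\mathcal P$.

Take a partial tuple of vertices with at least one entry missing, and put $J=\lceil L^3\rceil$. Consider sequences of $J$ completions whose sets of new vertices are pairwise disjoint and avoid $\Gamma$. By independence, their expected number is at most $M^J$. So there are fewer than $(2M)^J$ of them, except with probability $2^{-J}$. In that case there is a set $X\supseteq\Gamma$ with $|X|\le7L^3$ such that at most $2M$ completions have all their new vertices outside $X$. Otherwise we could choose the $J$ completions one by one, each in more than $2M$ ways.

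Assume this for all $O(n^6)$ partial tuples. Let $N_j$ be the largest number of completions of a partial tuple with $j$ missing entries. Then $N_0\le1$ and $N_j\le2M+42L^3N_{j-1}$, which proves the claim.

We apply the claim to $e^{O(L^2)}$ pairs $(\Gamma,\mathcal P)$, so a.a.s. it holds for all of them. Let $F$ be a graph with at most three edges and no isolated vertices. Let $\mathcal P_F$ consist of the tuples $(A_v)_{v\in V(F)}$ such that:

- $A_u\cap A_v$ is the same set for all edges $uv$ of $F$;
- $n2^{-|A_v|}\le\eta$ for all $v$;
- $2^{-|A_v\triangle A_w|}\le\eta$ whenever $v\ne w$ have a common neighbour in $F$.

If $\Gamma$ is $\eta$-spread, every copy of $F$ inside a class gives a member of $\mathcal P_F$. This follows from (3), which also shows that $uv\equiv_\Gamma uw$ with $v\ne w$ forces $v,w\notin\Gamma$. It remains to bound the weights.

For every set $D$, and every $A$ with $n2^{-|A|}\le\eta$, free coordinates $v,w$ satisfy
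$$n\Pr(A\cap A_v=D)\le\eta,\qquad n^2\Pr(A_v\cap A_w=D)\le n^2(3/4)^t\le\eta.\tag{7}$$
Taking $F$ to be one edge, with the intersection $D$ prescribed, gives (a).

We record two more facts. First, suppose that $F$ has at least two edges and a free leaf. By (7), its weight is at most $\eta$ times the weight left after deleting the edge at that leaf and any resulting isolated vertices. Second, since $(6/5)^2>4/3$ and $t\ge t_1$,
$$n(5/8)^t\le(3/4)^t.\tag{8}$$

*Two edges.* If all vertices are free, the weight is at most $n^3(3/4)^t$ for adjacent edges and $n^4(5/8)^t$ for disjoint edges. Both are at most $n\eta$. If one edge has a free leaf and the other has a fixed vertex, deletion gives the bound $n\eta$. If all vertices are fixed, the weight is at most $1\le n\eta$. The only other case is a path with fixed ends $v,w$ and free centre $u$. Then $A_u$ must avoid $A_v\triangle A_w$, so the weight is at most $n\eta$. This proves (b).

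*Three edges, with $\eta\le1$.* If there is a free leaf, the weight is at most $n\eta^2$. If no vertex is free, it is at most $1$. Otherwise all leaves are fixed, and there are four cases.

Case 1. The only free vertex is the centre of a star. Its set must avoid the three symmetric differences of the leaf sets. Each element of their union lies in exactly two of them, so the weight is at most $n\eta^{3/2}$.

Case 2. The only free vertex has degree two. The third edge has both ends fixed and prescribes $D$. By (7), the weight is at most $\eta$.

Case 3. There are two free vertices $v,w$. The edges are $av,vw,wb$ with $a,b$ fixed, possibly equal. For $x\in A_a\cap A_b$, the event $x\in A_v\setminus A_w$ is forbidden. For every other $x\in\Gamma$, the event $x\in A_v\cap A_w$ is forbidden. The weight is at most $n^2(3/4)^t\le\eta$.

Case 4. The graph is a triangle of free vertices. No element may lie in exactly two of the sets. By (8), the weight is at most $n^3(5/8)^t\le\eta$.

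This proves (c). □

**Theorem 4.8.** *Let $G=G(n,1/2)$. A.a.s., every run of Algorithm 1 satisfies*
$$3\log_{4/3}n-O(\log\log n)\le\dim_e(G)\le|\Gamma_g|\le3\log_{4/3}n+O((\log\log n)^2).$$
*In particular, its approximation ratio is $1+o(1)$ on almost all graphs.*

*Proof.* The lower bound is Theorem 3.3 with $q_1=3/4$ and $q_2=5/8$.

For the upper bound, assume the conclusions of Lemmas 4.4, 4.5 and 4.7. A vertex outside two given edges distinguishes them with probability $1/4$ or $3/8$. By Chernoff's bound, we may also assume the hypothesis of Lemma 2.3 with $\alpha=1/4-n^{-1/3}$. Let $\Gamma_t$ be the set after $t$ steps and $H_t$ its entropy. If the algorithm stops before any of the times considered below, we are done.

The sets $Z_u$ only grow, and $T<t_1$. By Lemma 4.4, $\Gamma_{t_1}$ is therefore $\eta$-spread for a power of two $\eta\in[L^{132},2L^{132}]$. By Lemma 4.7(a), (b) and (4), all its classes have size $L^{O(1)}$, and $H_{t_1}\le nL^{O(1)}$. Classes only shrink, so Lemma 2.3(b) gives
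$$H_{t+1}\le\big(1-\Omega(1/\log L)\big)H_t\qquad(t\ge t_1).\tag{9}$$
Hence $H_{t_2}\le n/L^{50}$ for some $t_2$ with $t_1\le t_2\le t_1+O(\log^2L)$.

We show by induction that, for $t_2\le t\le8L$,
$$H_t\le\max\left\{L^{50},\ 2n(3/4+1/L)^{t-t_2}\right\}.\tag{10}$$
This holds at $t_2$. If $H_t\le\max\{L^{50},n(3/4)^{t-t_2}\}$, then (10) holds at $t+1$ because $H_{t+1}\le H_t$.

Otherwise $L^{50}<H_t\le n/L^{50}$ and $H_t/n>(3/4)^{t-t_2}\ge n^2(3/4)^t$. By Lemma 4.5, $\Gamma_t$ is $\eta$-spread for a power of two $\eta\in[200H_t/n,400H_t/n]$. By Lemma 4.7(c), there are at most $H_t/L^4$ triples of equivalent edges. A class of size $k\ge3$ contributes at most $\binom k2\le3\binom k3$ to $H_t$. So there are at least $(1-3/L^4)H_t$ classes of size two. Lemma 2.3(a) gives $H_{t+1}\le(3/4+1/L)H_t$, which completes the induction.

Put $t_3=t_2+\lceil\log_{4/3}n\rceil$. Since $3/\log_2(4/3)<8$, we have $t_3\le8L$, and (10) gives $H_{t_3}\le L^{50}$. By (9), after another $O(\log^2L)$ steps the entropy is below one, and hence zero. Thus
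$$|\Gamma_g|\le t_3+O(\log^2L)=3\log_{4/3}n+O((\log\log n)^2).\qquad\square$$
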